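\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Universal Compression of a Mixture Source with\\Short Side Information Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of memoryless sources on $d+1$ letters emits a sequence of length $n$. The encoder and the decoder share $T$ earlier sequences from the same mixture, each of length only $\ell$. This paper shows that unlimited memory makes the minimax redundancy vanish if and only if $\ell\gg\sqrt n$, and determines what remains for $1\ll\ell\ll\sqrt n$. If the memory has the statistics of a positive continuous mixing density, the minimax redundancy over all mixtures that agree with it is
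$\frac d2\log\frac{8\pi n}{e\ell^2}+\log\kappa_d+o(1)$.
The constant $\kappa_d$ depends only on $d$. It lies between the center density of the best lattice sphere packing in $\R^d$ and the Cohn--Elkies bound. For alphabets of $2$, $3$, $9$, and $25$ letters it is therefore explicit, and asymptotically least favorable mixtures are built from the integer, hexagonal, $E_8$, and Leech lattices. For a finite, superpolynomial number of sequences and no assumption on the mixture, $\ell$ is replaced by an explicit effective length. The redundancy is then found up to $o(1)$ for binary sources and up to an explicit additive constant for every alphabet.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{M}{emory} shared by an encoder and a decoder can remove the cost of not knowing the source. For one source with $d$ parameters, $m$ memorized symbols reduce the redundancy on $n$ new symbols from about $\frac d2\log n$ to about $\frac d2\log(1+n/m)$~\cite{BF12}. If the source is memoryless, it is irrelevant whether these symbols arrived in one block or in many small packets.

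Beirami, Huang, Sardari, and Fekri~\cite{BHSF} studied the same problem for a mixture, in which every sequence comes from a freshly drawn component. They measure redundancy above the entropy of the mixture and find that it becomes negligible as the number of memorized sequences grows, whatever the weights. Their memorized sequences are as long as the new one, and they remark that most of their results should carry over to unequal lengths.

For a mixture, however, the length of the memorized sequences matters in its own right. Sequences of length $\ell$ reveal the moments of the mixing distribution up to order $\ell$ and nothing else, however many of them are stored. A router that has only seen short packets may thus be poorly prepared for a long file. We ask: \emph{how much is a memory of short sequences worth in the compression of a long one?}

The closest earlier work concerns estimation and testing. Sequences of length $2K-1$ identify a mixture of $K$ components (see~\cite{RSS}). For general mixtures of coins, the mixing distribution can be recovered in Wasserstein distance to order $1/\ell$~\cite{TKV}, and to order $\max\{1/\ell,1/\sqrt{\ell\log T}\}$ from $T$ sequences when $T$ is large enough~\cite{VKVK}. Bogdanov \emph{et al.}~\cite{BMTW} show that exchangeable binary laws that agree on $\ell$ symbols are within $O(n^{3/2})e^{-\Omega(\ell^2/n)}$ in total variation on $n$ symbols. These results identify the relevant scales, but not the redundancy. To our knowledge it has not been determined before.

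The answer involves sphere packing. Linear programming has long been used to bound the number of nodes of cubature rules from below~\cite{DGS,Yudin}. X.~Huang~\cite{Huang} obtains packing bounds of this kind from a local Paley--Wiener limit, reviews earlier bounds of Gorbachev, and leaves open whether the planar bound is attained on the disk. The corresponding Euclidean objects are the stealthy point configurations~\cite{TZS}, whose extremal problem in dimensions $8$ and $24$ is treated by Cohen, Cohn, and Viazovska~\cite{CCV}. Compression depends on the entropy of a cubature rule rather than on its number of nodes. For the entropy, we prove a lower bound and give a matching construction in every dimension.

The paper makes the following contributions.
\begin{itemize}
\item We find, up to $o(1)$, the least entropy of a mixture that has the same short-sequence statistics as a given positive continuous mixing density.
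\item We deduce the minimax redundancy that survives unlimited memory with those statistics, including its constant term. We also show that $\ell\asymp\sqrt n$ is the exact threshold for vanishing redundancy.
\item We give a code that uses finitely many short sequences and works for every mixture. For superpolynomial $T$, it is minimax up to $o(1)$ for two letters, and asymptotically within $0.15$ bit for three letters and $0.44$ bit for four.
\end{itemize}

Section~\ref{sec:background} recalls the known results that we use, and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:entropy} treats the entropy of the mixtures that agree with the memory. Section~\ref{sec:limits} contains the main results, Section~\ref{sec:code} describes the code, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are collected in the appendix.

\section{Background on Universal Coding and Sphere Packing}
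\label{sec:background}

Logarithms are natural. The alphabet is $\{0,\ldots,d\}$, with $d\ge1$ fixed. We describe a memoryless source with letter probabilities $\theta_a$ by the point $u=(\sqrt{\theta_0},\ldots,\sqrt{\theta_d})$. The parameter space $\Lambda$ is then the closed positive orthant of the unit sphere $\Sp\subset\R^{d+1}$. Densities are taken with respect to the surface measure $du$, and $|\Lambda|$ is the area of $\Lambda$. In these coordinates Jeffreys' prior $J$ is the uniform distribution on $\Lambda$.

Let $\mu_u^n$ be the law of $n$ symbols from the source $u$. For a measure or a density $W$ on $\Lambda$, put $p_W^n=\int\mu_u^n\,dW(u)$. We write $D(p\|q)=\sum_x p(x)\log(p(x)/q(x))$ even if $q$ is not normalized. Constants $C$ may depend on $d$ and on auxiliary objects that are fixed before a limit is taken. Set
\begin{equation}
r_n=\frac d2\log\frac{2n}{\pi e}.
\end{equation}

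\begin{theorem}[\cite{KT,XB}]
\label{thm:known}
We have $\mu_u^n\le Cn^{d/2}p_J^n$ for all $u$ and $n$. Moreover,
\begin{equation}
D(\mu_u^n\|p_J^n)=r_n+\log|\Lambda|+e_n(u),
\end{equation}
where $\sup_{n,u}|e_n(u)|<\infty$, and $e_n(u)\to0$ uniformly on $\{u:\min_a u_a\ge\eta_n\}$ whenever $n\eta_n^2\to\infty$.
\end{theorem}

To see this form of the result, let $N_a$ be the letter counts and $\hat u$ the maximum likelihood estimate. Stirling's formula gives $\log(\mu^n_{\hat u}/p^n_J)=r_n+\frac d2+\log|\Lambda|+O(\sum_a\frac1{N_a+1})$. The mean of $\log(\mu^n_{\hat u}/\mu^n_u)$ lies in $[0,d]$ and tends to $d/2$ when all expected counts tend to infinity.

The center density of a packing of unit balls in $\R^d$ is the number of centers per unit volume. Let $\kappa_d^{\rm lat}$ be its maximum over lattice packings, and let $\omega_d$ be the volume of the unit ball. With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, the Cohn--Elkies bound~\cite{CE} is
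\begin{equation}
\kappa_d^{\rm LP}=\inf_f\ f(0)/\hat f(0).
\label{eq:LP}
\end{equation}
The infimum is over real even Schwartz functions with $\hat f\ge0$, $\hat f(0)>0$, and $f(x)\le0$ for $|x|\ge2$. Convolving a smoothed indicator of the unit ball with itself shows that $\kappa_d^{\rm LP}\le1/\omega_d$.

It is known that $\kappa_d^{\rm lat}=\kappa_d^{\rm LP}$ for $d=1$, for $d=8$~\cite{Via}, and for $d=24$~\cite{CKMRV}. The same equality for $d=2$ is the result of a recent computer-assisted preprint~\cite{planar}. Only our evaluation of $\kappa_2$ depends on that preprint.

\section{Problem Setup}
\label{sec:setup}

A mixture with components $u^{(1)},\ldots,u^{(K)}$ and weights $w_1,\ldots,w_K$ is described by its mixing distribution $W=\sum_iw_i\delta_{u^{(i)}}$. The side information $\mb Y$ consists of $T$ independent sequences with law $p_W^\ell$. The new sequence $X^n$ is independent of them and has law $p_W^n$. As in~\cite{BHSF}, the redundancy is the expected code length minus the entropy of $p_W^n$, and integer constraints are ignored.

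Unlike~\cite{BHSF}, we do not reveal $K$ or the weights to the code. The laws above depend on finitely many moments of $W$. By Carath\'eodory's theorem, nothing changes if $W$ ranges over all probability measures on $\Lambda$, and we let it do so. The minimax redundancy is
\begin{equation}
\bar R(n,\ell,T)=\inf_q\sup_W\E\,D\big(p_W^n\,\|\,q(\cdot|\mb Y)\big).
\end{equation}

Let $\mc P_L$ be the space of polynomials of degree at most $L$ in $\theta$, viewed as functions on $\Lambda$. Its dimension is $\binom{L+d}d\le(2L)^d$. Write $W\equiv_LW'$ if $W$ and $W'$ give the same integral to every element of $\mc P_L$. The functions $u\mapsto\mu_u^\ell(y)$ span $\mc P_\ell$, so $p_W^\ell=p_{W'}^\ell$ exactly when $W\equiv_\ell W'$.

By \emph{unlimited memory} we mean that the code is told the law $p_{W_0}^\ell$ of the short sequences. It must then serve every mixture that agrees with this law, at the cost
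\begin{equation}
\bar R(n,\ell\,|\,W_0)=\inf_q\sup_{W\equiv_\ell W_0}D(p_W^n\|q).
\end{equation}
We put $\bar R(n,\ell,\infty)=\sup_{W_0}\bar R(n,\ell\,|\,W_0)$.

If $W_0$ has $K\le\ell/2$ components, the polynomial $\prod_i|\theta-\theta^{(i)}|^2$ pins down its support, interpolation gives its weights, and $\bar R(n,\ell\,|\,W_0)=0$. Our concern is with mixtures that are too rich to be identified. Call a sequence $(\rho_L)$ of continuous probability densities on $\Lambda$ \emph{regular} if it converges uniformly to a strictly positive density $\rho$. A constant sequence is the basic example.

\section{Entropy of the Mixtures That Agree with the Memory}
\label{sec:entropy}

Let $H(W)=-\sum_iw_i\log w_i$, with $H(W)=\infty$ if $W$ is not purely atomic. If $U\sim W$ and $X^n\sim\mu_U^n$, then for every $q$,
\begin{equation}
D(p_W^n\|q)=\int D(\mu_u^n\|q)\,dW(u)-I(U;X^n).
\label{eq:golden}
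\end{equation}
A long sequence identifies its component, so that $I(U;X^n)$ is close to $H(W)$. The difficult mixtures are thus those of least entropy among the ones that agree with the memory.

At the scale $1/L$, this becomes a problem in $\R^d$. Let $\mc M$ be the set of nonnegative measures $\nu$ on $\R^d$, bounded uniformly over unit balls, such that
\begin{equation}
\int\psi\,d\nu=\int\psi(x)\,dx
\label{eq:gap}
\end{equation}
for every Schwartz function $\psi$ whose Fourier transform has compact support in $\{|\xi|<2\}$. With $Q=[0,1)^d$, define
\begin{equation}
s_d=\sup\ \E\int_Q\log\nu(\{x\})\,d\nu(x),\qquad
\kappa_d=\frac{e^{s_d}}{(2\pi)^d}.
\label{eq:kappa}
\end{equation}
The supremum is over stationary random elements $\nu$ of $\mc M$.

\begin{proposition}
\label{prop:kappa}
For every $d$, we have $\kappa_d^{\rm lat}\le\kappa_d\le\kappa_d^{\rm LP}$.
\end{proposition}
\begin{IEEEproof}
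See the appendix.
\end{IEEEproof}

This is a weighted version of the relation between stealthy configurations and packings~\cite{TZS,CCV}, and its proof is the Cohn--Elkies argument. The next theorem transfers the Euclidean problem to the parameter space in both directions.

\begin{theorem}
\label{thm:entropy}
Let $(\rho_L)$ be regular with limit $\rho$, and put
\begin{equation}
H_L^*=d\log\frac L{2\pi}-\int_\Lambda\rho\log\rho\,du-\log\kappa_d .
\end{equation}
For every $\eps>0$ there is an $r>0$ such that the following hold for all large $L$.

(a) For every $W\equiv_L\rho_L$, the function $S_W(u)=\int e^{-L|u-v|/r}dW(v)$ satisfies
\begin{equation}
-\int\log S_W\,dW\ge H_L^*-\eps .
\end{equation}

(b) For every continuous map $\Xi$ from $\Lambda$ to a Euclidean space, there is a random mixing distribution $W$, taking finitely many values, such that $W\equiv_L\rho_L$ always holds and
\begin{equation}
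\E\int\Xi\,dW=\int\Xi\,\rho_L\,du,\qquad \E H(W)\le H_L^*+\eps .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Part (a) says that entropy $H_L^*$ is already visible at resolution $r/L$, which a sequence of length $n\gg L^2$ can resolve. Part (b) says that mixtures of nearly least entropy can be placed so evenly that their average looks like $\rho_L$.

\begin{corollary}
We have $\inf\{H(W):W\equiv_L\rho_L\}=H_L^*+o(1)$.
\end{corollary}
\begin{IEEEproof}
Use $S_W(u)\ge W(\{u\})$ in (a), and take the best realization in (b).
\end{IEEEproof}

\section{Fundamental Limits of Universal Compression with Short Side Information}
\label{sec:limits}

\subsection{Unlimited Memory}

The following is the main result of the paper.

\begin{theorem}
\label{thm:main}
Let $\ell\to\infty$ and $n/\ell^2\to\infty$. Suppose that $W_0$, which may depend on $\ell$, satisfies $W_0\equiv_\ell\rho_\ell$ for a regular sequence $(\rho_\ell)$. Then
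\begin{equation}
\bar R(n,\ell\,|\,W_0)=\frac d2\log\frac{8\pi n}{e\ell^2}+\log\kappa_d+o(1).
\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Thus all the short sequences together save only $d\log\ell+O(1)$ of the $\frac d2\log n+O(1)$ nats paid without memory. The limiting density does not appear in~\eqref{eq:main}. A concentrated density makes the component of a new sequence cheaper to describe, but it lowers $H_\ell^*$ by the same amount.

\begin{corollary}
For alphabets of $2$, $3$, $9$, and $25$ letters, the redundancy in Theorem~\ref{thm:main} is given by Table~\ref{tab:constants} up to $o(1)$.
\end{corollary}
\begin{IEEEproof}
The two bounds of Proposition~\ref{prop:kappa} coincide for $d=1,2,8,24$.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Redundancy that survives unlimited memory}
\label{tab:constants}
\renewcommand{\arraystretch}{1.7}
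\begin{tabular}{|c|c|c|c|}
\hline
Letters & Lattice & $\kappa_d$ & Redundancy\\
\hline
$2$ & $\mathbb Z$ & $1/2$ & $\frac12\log\frac{2\pi n}{e\ell^2}$\\
$3$ & hexagonal & $1/(2\sqrt3)$ & $\log\frac{4\pi n}{\sqrt3\,e\ell^2}$\\
$9$ & $E_8$ & $1/16$ & $4\log\frac{4\pi n}{e\ell^2}$\\
$25$ & Leech & $1$ & $12\log\frac{8\pi n}{e\ell^2}$\\
\hline
\end{tabular}
\end{table}

In these four cases, the mixtures used in the lower bound have $O(\ell^d)$ components. All but an arbitrarily small part of their weight lies on randomly shifted patches of the listed lattice.

The hypothesis of Theorem~\ref{thm:main} also covers the memory produced by the random mixtures of~\cite{BHSF}, when they have many components.

\begin{corollary}
\label{cor:random}
Let the components of $W_0$ be drawn independently from $J$, with deterministic weights such that $\ell^{2d}\sum_iw_i^2\to0$. If $\ell\to\infty$ and $n/\ell^2\to\infty$, then~\eqref{eq:main} holds with an error that tends to zero in probability.
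\end{corollary}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The next result locates the length at which the residual redundancy disappears.

\begin{proposition}
\label{prop:threshold}
For all $n$ and $\ell$,
\begin{equation}
\frac14\prod_{i=0}^{\ell}\frac{n-i}{n+1+i}\ \le\ \bar R(n,\ell,\infty)\ \le\ \frac{Cn}{\ell^2}.
\end{equation}
Hence, as $n\to\infty$, we have $\bar R(n,\ell,\infty)\to0$ if and only if $\ell/\sqrt n\to\infty$.
\end{proposition}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Finite Memory}

A finite memory does not determine the high moments to any useful accuracy. Put $\alpha=(d+1)/2$ and
\begin{equation}
\lambda_j=\prod_{i=0}^{j-1}\frac{\ell-i}{\ell+\alpha+i},
\label{eq:lambda}
\end{equation}
so that $\lambda_0=1$ and $\lambda_j=0$ for $j>\ell$. Define the \emph{effective length} by
\begin{equation}
L(\ell,T)=\max\{j:T\lambda_j\ge1\},\qquad L(\ell,\infty)=\ell .
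\end{equation}

\begin{theorem}
\label{thm:finite}
Let $\ell\to\infty$ and $\log T/\log\ell\to\infty$, where $T=\infty$ is allowed. Put $L=L(\ell,T)$ and suppose that $n/L^2\to\infty$. Then
\begin{align}
\log\kappa_d-o(1)&\le\bar R(n,\ell,T)-\frac d2\log\frac{8\pi n}{eL^2}\nonumber\\
&\le\log\frac1{\omega_d}+o(1).
\end{align}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

No regularity of the mixture is assumed here. The gap between the bounds is at most $-\log(\omega_d\kappa_d^{\rm lat})$, and $\omega_d\kappa_d^{\rm lat}$ is the fraction of space covered by the best lattice packing. The gap is therefore zero for two letters, below $0.15$ bit for three, and below $0.44$ bit for four.

\begin{corollary}
For binary sources, under the assumptions of Theorem~\ref{thm:finite},
\begin{equation}
\bar R(n,\ell,T)=\frac12\log\frac{2\pi n}{eL^2}+o(1).
\end{equation}
If $\log T=o(\ell)$, then $L^2$ may be replaced by $\ell\log T$.
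\end{corollary}
\begin{IEEEproof}
We have $\kappa_1=1/\omega_1=1/2$. Also, $-\log\lambda_j\sim j^2/\ell$ when $j\to\infty$ and $j=o(\ell)$.
\end{IEEEproof}

\noindent{\bf Remark.}
In the last regime, squaring the number of memorized sequences saves half a bit. If instead $\log T\sim\tau\ell$ with $0<\tau\le\log4$, a Riemann sum in~\eqref{eq:lambda} gives $L\sim x\ell$, where
\[
(1+x)\log(1+x)+(1-x)\log(1-x)=\tau .
\]
A binary memory thus reaches its full value only at $T=4^{\ell(1+o(1))}$.

\section{Coding with Short Side Information Sequences}
\label{sec:code}

The code behind Theorem~\ref{thm:finite} uses a smoothed version of $W$ that depends only on the moments that can be learned. The smoothing kernel is of Fej\'er type, as in the classical bound on Christoffel functions~\cite{MN}.

\begin{lemma}
\label{lem:kernel}
Fix $\eps\in(0,1)$. For all large $L$ there is a positive function $k_L$ on $\Lambda\times\Lambda$ such that, for all $u$ and $v$:
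\begin{enumerate}
\item $k_L(\cdot,v)\in\mc P_L$, and $k_L(u,\cdot)$ is a probability density;
\item $\log k_L(u,\cdot)$ is Lipschitz with constant $CL$;
\item $k_L(u,u)\ge(1-\eps)\,\omega_d\,(L/2\pi)^d$;
\item $k_L(u,v)\le CL^d(1+L|u-v|)^{-d-5}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Let $\psi_0=1,\psi_1,\ldots$ be orthonormal polynomials in $L^2(J)$ such that those of degree at most $j$ span $\mc P_j$. For a sequence $y$ of length $\ell$, let $\psi_i^*(y)$ be the posterior mean of $\psi_i$ under the prior $J$. With $L=L(\ell,T)$ and $L'=\lfloor(1-\eps)L\rfloor$, the code has three steps.

{\bf Moment estimation:} For each $\psi_i\in\mc P_{L'}$, average $\psi_i^*(y)/\lambda_{\deg\psi_i}$ over the memory. Let $\hat W$ be a mixing distribution whose vector $(\int\psi_i\,d\hat W)_i$ is nearest to these averages in Euclidean norm.

{\bf Smoothing:} Form the density $h_{\hat W}$, where $h_W(v)=\int k_{L'}(u,v)\,dW(u)$.

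{\bf Compression:} Use the Bayes mixture whose prior density is proportional to
\begin{equation}
b(v)\big(h_{\hat W}(v)+1/\ell\big).
\label{eq:prior}
\end{equation}
Here $\log b(v)=2\sup_{n,u}|e_n(u)|$ if $\min_av_a\le2\eta$, with $\eta=(nL^2)^{-1/4}$, and $b(v)=1$ otherwise. The idea of adding weight near the boundary is due to Xie and Barron~\cite{XB}.

\section{Conclusion}
\label{sec:conclusion}

For a mixture source, many short sequences cannot take the place of long ones. Below the length $\sqrt n$, a redundancy of $\frac d2\log(n/\ell^2)+O(1)$ survives any amount of memory. For regular memory statistics its constant term is given by the Euclidean problem~\eqref{eq:kappa}, which sphere packing solves for four alphabet sizes.

We have not evaluated $\kappa_d$ in other dimensions. Nor have we closed the gap in Theorem~\ref{thm:finite} for $d\ge2$, where irregular memory statistics might be worse than regular ones by a constant. Our results are asymptotic for a fixed alphabet, and they do not cover Markov components or polynomially many memorized sequences.

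\appendix

We first collect four standard tools.

\emph{Convex hulls.} The mean of an integrable random vector in a Euclidean space is a finite convex combination of its values, and these values may be taken from any event of probability one. We refer to this as Carath\'eodory's theorem.

\emph{Posterior samples.} Draw $X^n\sim\mu_u^n$, and then draw $V$ from the posterior of the prior $J$ given $X^n$. Uniformly in $u$,
\begin{equation}
\E_u|V-u|^2\le C/n.
\label{eq:post}
\end{equation}
Indeed, let $\hat\theta_a=N_a/n$, and let $\bar\theta_a=(N_a+\frac12)/(n+\alpha)$ be the posterior mean of $V_a^2$. The inequality $(\sqrt s-\sqrt t)^2\le(s-t)^2/t$, with the binomial and Dirichlet variances, bounds the mean squares of $\hat\theta_a^{1/2}-u_a$ and of $V_a-\bar\theta_a^{1/2}$ by $1/n$. Also $(\bar\theta_a^{1/2}-\hat\theta_a^{1/2})^2\le|\bar\theta_a-\hat\theta_a|\le\alpha/n$.

For a positive bounded function $h$, Bayes' rule gives $p_h^n(x)=|\Lambda|\,p_J^n(x)\,\E[h(V)|x]$. Hence
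\begin{equation}
D(\mu_u^n\|p_h^n)=r_n+e_n(u)-\E_u\log\E[h(V)|X^n].
\label{eq:tilt}
\end{equation}
In particular, for a regular sequence and $n,L\to\infty$, we have uniformly in $u$
\begin{equation}
D(\mu_u^n\|p_{\rho_L}^n)=r_n+e_n(u)-\log\rho(u)+o(1).
\label{eq:smooth}
\end{equation}

\emph{Polynomial eigenfunctions.} For a sequence $Y$ of length $\ell$,
\begin{align}
\E_u\psi_i^*(Y)&=\lambda_{\deg\psi_i}\psi_i(u),\nonumber\\
\E_{p_J^\ell}[\psi_i^*\psi_{i'}^*]&=\lambda_{\deg\psi_i}\mb 1\{i=i'\}.
\label{eq:eigen}
\end{align}
This is the spectral decomposition of the Bernstein--Durrmeyer operator $\mc Bf(u)=\E_uf(V)$, where $V$ is now sampled given $Y$ (see~\cite{KZ}). To verify it, note that the Dirichlet and multinomial moment formulas show that $\mc B-\lambda_j$ maps $\mc P_j$ into $\mc P_{j-1}$. Since $\mc B$ is self-adjoint in $L^2(J)$, it equals $\lambda_j$ on $\mc P_j\ominus\mc P_{j-1}$.

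The $\psi_i\in\mc P_\ell$ are orthonormal spherical polynomials of degree at most $2\ell$ for the uniform probability on $\Sp$. The reproducing kernel of all such polynomials equals their dimension on the diagonal. Therefore
\begin{equation}
\sum_{\psi_i\in\mc P_\ell}\psi_i(u)^2\le C\ell^d .
\label{eq:diag}
\end{equation}

\emph{Localized kernels.} A \emph{cutoff} is a smooth, compactly supported function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$. Let $Z_j$ be the reproducing kernel of the spherical harmonics of degree $j$ in $L^2(\Sp,du)$. Put
\[
\Phi_L(u,v)=\sum_j\zeta(j/L)Z_j(u,v),
\]
and define $\varphi$ on $\R^d$ by $\hat\varphi(\xi)=\zeta(|\xi|)$. For every $M$ we have~\cite[Sec.~2.6]{DX}
\begin{equation}
|\Phi_L(u,v)|\le C_ML^d(1+L|u-v|)^{-M}.
\label{eq:local}
\end{equation}
Moreover,
\begin{equation}
L^{-d}\Phi_L(u_L,v_L)\to\varphi(x)\quad\text{if }L|u_L-v_L|\to|x|.
\label{eq:limit}
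\end{equation}
Indeed, $Z_j(u,u)\sim(2\pi)^{-d}d\,\omega_d\,j^{d-1}$. By the Mehler--Heine formula~\cite[Thm.~8.1.1]{Szego}, when $j/L\to t$ the ratio $Z_j(u_L,v_L)/Z_j(u,u)\in[-1,1]$ tends to the average of $e^{i\xi\cdot x}$ over $|\xi|=t$. So~\eqref{eq:limit} is the convergence of a Riemann sum in polar coordinates.

Since $\int\Phi_L(v,u)\,du=1$, the bound~\eqref{eq:local} also gives
\begin{equation}
\int_\Sp\Phi_L(v,u)f_L(u)\,du\to f(v)\quad\text{uniformly in }v
\label{eq:approx}
\end{equation}
whenever $f_L\to f$ uniformly and $f$ is continuous.

Let $G$ be the group of the $2^{d+1}$ coordinate sign changes. We extend functions on $\Lambda$ to $G$-invariant functions on $\Sp$, and we write $W^\sharp=\sum_{g\in G}g_*W$ for a measure $W$ on $\Lambda$. Summing a polynomial of degree at most $2L$ in $u$ over $G$ gives an element of $\mc P_L$. Thus $W\equiv_L\rho_L$ implies
\begin{equation}
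\int_\Sp P\,dW^\sharp=\int_\Sp P\rho_L\,du\qquad(\deg P\le2L).
\label{eq:lift}
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:kappa}]
Let $\Gamma$ be a lattice with minimum distance $2$ and covolume $1/\kappa_d^{\rm lat}$. The lattice $2\pi\Gamma^*$ has covolume $c=(2\pi)^d\kappa_d^{\rm lat}$. Put mass $c$ on each point of a uniformly random translate of $2\pi\Gamma^*$. Poisson summation gives~\eqref{eq:gap}, so $s_d\ge\log c$.

Conversely, let $\nu$ be a stationary random element of $\mc M$. By~\eqref{eq:gap}, its mean is Lebesgue measure. Its reduced second moment measure is positive definite. By the Bochner--Schwartz theorem, there is therefore a nonnegative tempered measure $\Sigma$ such that, for all Schwartz functions $\psi$,
\[
\E\int_Q\psi*\nu\,d\nu=\int\hat\psi\,d\Sigma,\qquad
\E\Big|\int\psi\,d\nu\Big|^2=\int|\hat\psi|^2d\Sigma .
\]
The second identity and~\eqref{eq:gap} show that $\Sigma=\delta_0$ on $\{|\xi|<2\}$. For $f$ as in~\eqref{eq:LP}, apply the first identity to $\psi=\hat f\ge0$:
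\begin{align*}
\hat f(0)\,\E\int_Q\nu(\{x\})\,d\nu(x)&\le\E\int_Q\hat f*\nu\,d\nu\\
&=(2\pi)^d\!\int\! f\,d\Sigma\le(2\pi)^df(0).
\end{align*}
Since $\E\nu(Q)=1$, Jensen's inequality gives $e^{s_d}\le(2\pi)^df(0)/\hat f(0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:entropy}(a)]
Take a cutoff supported in $[0,\frac12]$. Then $\varphi>0$ on the closed unit ball. Applying~\eqref{eq:gap} to the translates of $\varphi^2$ bounds the mass of every unit ball by one constant, valid for all $\nu\in\mc M$. Hence $\mc M$ is compact and metrizable in the vague topology. It is also invariant under translations.

In the same way, apply~\eqref{eq:lift} to $\Phi_L(z,\cdot)^2$ and use~\eqref{eq:local} and~\eqref{eq:limit}. For large $L$, all $z\in\Sp$, and all $W\equiv_L\rho_L$, this gives
\begin{equation}
W^\sharp\{u:|u-z|\le1/L\}\le CL^{-d}.
\label{eq:ball}
\end{equation}

\emph{Step 1: local limits belong to $\mc M$.}
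Let $\exp_z:\R^d\to\Sp$ be the exponential map at $z$ in any orthonormal frame. Let $\nu_{L,z}$ be the pullback of $L^dW^\sharp/\rho(z)$ under $x\mapsto\exp_z(x/L)$, for $|x|\le L$. Take any sequences $W_L\equiv_L\rho_L$ and $z_L\in\Sp$. By~\eqref{eq:ball}, a subsequence of $\nu_{L,z_L}$ converges vaguely to a measure $\nu$ that is bounded uniformly over unit balls.

Now take any cutoff supported in $[0,2]$, fix $x$, and put $v_L=\exp_{z_L}(x/L)$. By~\eqref{eq:lift} and~\eqref{eq:approx},
\[
\frac1{\rho(z_L)}\int\Phi_L(v_L,u)\,dW_L^\sharp(u)\to1 .
\]
By~\eqref{eq:limit} the same quantity tends to $\varphi*\nu(x)$, since~\eqref{eq:local} and~\eqref{eq:ball} control the tails. So $\varphi*\nu\equiv1$. Given $\psi$ as in~\eqref{eq:gap}, choose the cutoff so that $\psi=\psi*\varphi$. Then $\int\psi\,d\nu=\int\psi\,(\varphi*\nu)\,dx=\int\psi\,dx$, and hence $\nu\in\mc M$.

\emph{Step 2: reduction to $\mc M$.}
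Fix $r\in(0,1]$ and a continuous, radial, compactly supported probability density $\phi$ on $\R^d$. Define the continuous function
\[
F_{r,\phi}(\nu)=\int\phi(x)\log\Big(r+\int e^{-|x-y|/r}d\nu(y)\Big)d\nu(x)
\]
on $\mc M$. For $W\equiv_L\rho_L$, put
\[
A_L(u)=\log\Big(r+\frac{L^d}{\rho(u)}\int e^{-L|u-v|/r}dW^\sharp(v)\Big).
\]
This function is $G$-invariant, is uniformly bounded by~\eqref{eq:ball}, and dominates $\log(L^dS_W/\rho)$ on $\Lambda$.

Regard $\phi$ as a function of the radius. The integral $\int_\Sp L^d\phi(L\,{\rm dist}(z,u))\,dz$, where ${\rm dist}$ is geodesic distance, does not depend on $u$ and tends to $1$. Fubini's theorem therefore gives
\[
\int_\Lambda A_L\,dW=\frac1{|G|}\int_\Sp\rho(z)\,a_L(z)\,dz+o(1),
\]
where
\[
a_L(z)=\int\phi(x)\,A_L(\exp_z(x/L))\,d\nu_{L,z}(x).
\]
Along a convergent subsequence as in Step 1, the functions $A_L(\exp_{z_L}(x/L))$ converge locally uniformly to the logarithm in $F_{r,\phi}(\nu)$. Thus $a_L(z_L)\to F_{r,\phi}(\nu)$. Since $W_L$ and $z_L$ were arbitrary and $\int_\Sp\rho=|G|$,
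\begin{equation}
\limsup_{L\to\infty}\sup_{W\equiv_L\rho_L}\int\log\frac{L^dS_W}\rho\,dW\le\max_{\mc M}F_{r,\phi}.
\label{eq:reduction}
\end{equation}

\emph{Step 3: passage to stationary measures.}
Let $\phi_j$ be the convolution of $\phi$ with the uniform density on the ball of radius $j$. Let $\nu_j$ maximize $F_{1/j,\phi_j}$, and let $P_j$ be the law of $\nu_j$ shifted by a uniform point of that ball. Since $F_{r,\phi}$ increases with $r$, for $j\ge1/r$ we have
\[
\max_{\mc M}F_{1/j,\phi_j}=\int F_{1/j,\phi}\,dP_j\le\int F_{r,\phi}\,dP_j .
\]
Pass to a subsequence along which $P_j$ converges weakly. The limit $P$ is stationary, because a fixed shift changes $P_j$ by $O(1/j)$ in total variation. The right side tends to $\int F_{r,\phi}\,dP$.

As $r\downarrow0$, monotone convergence and stationarity give
\[
\int F_{r,\phi}\,dP\ \downarrow\ \E_P\int_Q\log\nu(\{x\})\,d\nu(x)\le s_d .
\]
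So $\max_{\mc M}F_{1/j,\phi_j}\le s_d+\eps/2$ for some $j$. Use $r=1/j$ and $\phi_j$ in~\eqref{eq:reduction}. Finally, the Weierstrass theorem shows that $\int\log\rho\,dW\to\int\rho\log\rho\,du$ uniformly over $W\equiv_L\rho_L$. Since $H_L^*=d\log L-\int\rho\log\rho\,du-s_d$, this proves (a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:entropy}(b)]
We place patches of a nearly optimal measure on $\Lambda$, and then repair the moments with a positive measure of small mass. Fix a small $\gamma>0$. Choose a stationary $\nu$ whose value $s$ in~\eqref{eq:kappa} is at least $s_d-\gamma$. Since $s$ is finite, $\nu$ is almost surely purely atomic.

\emph{Step 1: the patches.}
By Vitali's covering theorem, we can choose finitely many disjoint closed caps of radius at most $\gamma$ in the interior of $\Lambda$, and continuous functions $\chi_i\ge0$ supported on them, such that $\chi=\sum_i\chi_i$ satisfies
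\[
\chi\le(1-\gamma)\rho,\qquad\int\chi\,du\ge1-2\gamma .
\]
Let $E_i$ be the exponential map at the center of cap $i$, restricted to the unit ball, and let $D_i$ be its Jacobian. The differential of $E_i$ has norm at most $1$, and $D_i=1+O(\gamma^2)$ over the cap. With $N=(1+\gamma)L$, define $A_\nu=\sum_iA_{\nu,i}$ by
\[
\int f\,dA_{\nu,i}=N^{-d}\int(f\chi_i)(E_i(x/N))\,D_i(x/N)\,d\nu(x).
\]
Then $\E A_\nu=\chi\,du$. The atom of $A_\nu$ that corresponds to $x$ has mass $N^{-d}\chi_iD_i\,\nu(\{x\})$. By stationarity, the entropy $H(A_\nu)=-\sum_uA_\nu(\{u\})\log A_\nu(\{u\})$ satisfies
\begin{equation}
\E H(A_\nu)=\int\chi\,(d\log L-\log\chi-s)\,du+O(\gamma).
\label{eq:patch}
\end{equation}

\emph{Step 2: the moment error is uniformly small.}
Take a cutoff that equals $1$ on $[0,2]$ and is supported in $[0,2+\gamma]$. Put
\[
\beta_\nu(v)=\int_\Sp\Phi_L(v,u)\,d(A_\nu-\chi\,du)^\sharp(u).
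\]
We claim that $\beta_\nu(v)\to0$ uniformly in $v\in\Sp$ and $\nu\in\mc M$. By symmetry and~\eqref{eq:approx}, it suffices to prove that
\begin{equation}
\int\Phi_L(v_L,u)\,dA_{\nu_L,i}(u)\to\chi_i(v)
\label{eq:claim}
\end{equation}
whenever $v_L\to v$ and $\nu_L\in\mc M$, where $\chi_i$ is taken to be zero off its cap. If $v$ is outside the cap, this follows from~\eqref{eq:local}.

Otherwise write $v_L=E_i(y_L)$ with $y_L\to y$. Along a subsequence, the translates of $\nu_L$ by $-Ny_L$ converge to some $\nu'\in\mc M$. Let $B$ be the differential of $E_i$ at $y$, written in orthonormal frames and divided by $1+\gamma$. By~\eqref{eq:local} and~\eqref{eq:limit}, the left side of~\eqref{eq:claim} tends to
\[
\chi_i(v)\,|\det B|\int\varphi(Bx)\,d\nu'(x).
\]
The Fourier transform of $x\mapsto\varphi(Bx)$ is supported in the ball of radius $(2+\gamma)/(1+\gamma)<2$. By~\eqref{eq:gap}, the integral equals $1/|\det B|$. Every subsequential limit is thus $\chi_i(v)$, which proves the claim.

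\emph{Step 3: exact moments.}
For large $L$ and all $\nu$, the function $c_\nu=\rho_L-\chi-\beta_\nu$ is nonnegative on $\Lambda$, because $\rho-\chi\ge\gamma\rho$. The kernel $\Phi_L$ reproduces polynomials of degree at most $2L$, and $\beta_\nu$ is $G$-invariant. Hence $\int_\Lambda P\beta_\nu\,du=\int P\,dA_\nu-\int P\chi\,du$ for $P\in\mc P_L$. Also $\E\beta_\nu=0$. It follows that
\[
A_\nu+c_\nu\,du\equiv_L\rho_L,\qquad\E[A_\nu+c_\nu\,du]=\rho_L\,du .
\]
The mass $t_\nu=\int_\Lambda c_\nu\,du$ has mean $1-\int\chi\,du\le2\gamma$.

\emph{Step 4: making the repair atomic.}
By Carath\'eodory's theorem, some finitely supported positive measure has the same integrals of $\mc P_L$ and of $\Xi$ as $c_\nu\,du$. The positive measures on its support with these integrals of $\mc P_L$ form a polytope. Each vertex has at most $\dim\mc P_L\le(2L)^d$ atoms. Write the finitely supported measure as the mean of a random vertex, and let $W$ be $A_\nu$ plus that vertex. Then $W\equiv_L\rho_L$, and subadditivity of $-t\log t$ gives
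\[
H(W)\le\mc H(\nu):=H(A_\nu)+t_\nu\log\frac{(2L)^d}{t_\nu}.
\]
By~\eqref{eq:patch} and concavity in $t_\nu$,
\[
\E\mc H(\nu)\le d\log L-\int\chi\log\chi\,du-s_d+O\Big(\gamma\log\frac1\gamma\Big).
\]
The coefficient of $d\log L$ is exactly $\int\chi\,du+\E t_\nu=1$. As $\gamma\to0$, we have $\chi\to\rho$ boundedly in $L^1$. So the right side is at most $H_L^*+\eps$ if $\gamma$ is small enough.

Finally, apply Carath\'eodory's theorem to the random vector $\big(\int\Xi\,d(A_\nu+c_\nu\,du),\mc H(\nu)\big)$. It replaces the law of $\nu$ by a finitely supported law with the same means. The resulting $W$ has all the required properties. The choice of $\gamma$ and the threshold for $L$ did not involve $\Xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put
\begin{align*}
R^*(n,L)&=r_n-\int\rho\log\rho\,du-H_L^*\\
&=\frac d2\log\frac{8\pi n}{eL^2}+\log\kappa_d .
\end{align*}
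Fix $\eps>0$, and let $q=p^n_{\rho_\ell}$.

\emph{Upper bound.}
Let $W\equiv_\ell\rho_\ell$. Every sequence of such measures converges weakly to $\rho\,du$, which gives no mass to the boundary of $\Lambda$. By Theorem~\ref{thm:known}, $\int e_n\,dW\to0$ uniformly in $W$. So~\eqref{eq:smooth} gives, uniformly in $W$,
\begin{equation}
\int D(\mu_u^n\|q)\,dW=r_n-\int\rho\log\rho\,du+o(1).
\label{eq:first}
\end{equation}

Take $r$ and $S_W$ from Theorem~\ref{thm:entropy}(a), with $L=\ell$. Let $U\sim W$ and $X^n\sim\mu_U^n$, and let $V$ be the posterior sample in~\eqref{eq:post}. The conditional law of $U$ given $V$ has nonnegative divergence from the probability measure $e^{-\ell|u-V|/r}dW(u)/S_W(V)$. Also, $\log S_W$ is Lipschitz with constant $\ell/r$. Therefore
\begin{align*}
I(U;X^n)\ge I(U;V)&\ge\E\log\frac{e^{-\ell|U-V|/r}}{S_W(V)}\\
&\ge-\E\log S_W(U)-\frac{2\ell}r\,\E|U-V|\\
&\ge H_\ell^*-\eps-\frac{C\ell}{r\sqrt n}.
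\end{align*}
With~\eqref{eq:golden} and~\eqref{eq:first}, this gives $D(p_W^n\|q)\le R^*(n,\ell)+\eps+o(1)$.

\emph{Lower bound.}
Apply Theorem~\ref{thm:entropy}(b) with $\Xi(u)=\big(\mu_u^n,\,D(\mu_u^n\|q)\big)$. The resulting random $W$ agrees with the memory and has $\E p_W^n=q$. The minimax redundancy is at least the Bayes redundancy under this prior, which is
\begin{align}
I(W;X^n)&=\E D(p_W^n\|q)\nonumber\\
&\ge\int D(\mu_u^n\|q)\,\rho_\ell\,du-\E H(W)\nonumber\\
&\ge R^*(n,\ell)-\eps-o(1).
\label{eq:bayes}
\end{align}
Here we used~\eqref{eq:golden}, the bound $I(U;X^n)\le H(W)$ for each value of $W$, and~\eqref{eq:first}. Let $\eps\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:random}]
Put $c_i=\int\psi_i\,dW_0$ and $P=\sum_{\psi_i\in\mc P_\ell}c_i\psi_i$. Then $W_0\equiv_\ell P\,dJ$. For $i\ne0$ we have $\E c_i^2=\sum_kw_k^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:diag},
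\[
\E\|P-1\|_\infty^2\le C\ell^{2d}\sum_kw_k^2\to0 .
\]
Every subsequence therefore has a further subsequence along which $P/|\Lambda|$ is almost surely eventually regular. Theorem~\ref{thm:main} applies along it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:kernel}]
Choose a cutoff supported in $[0,1]$ with $\int_{\R^d}\zeta(|\xi|)\,d\xi\ge(1-\eps/2)\omega_d$. Let $K_1(u,\cdot)$ and $K_2(u,\cdot)$ be the probability densities on $\Sp$ proportional to $\Phi_L(u,\cdot)^2$ and to $e^{-L|u-\cdot|/r}$, respectively. Their normalizing constants do not depend on $u$. Put
\begin{align*}
K_3(u,v)&=\int_\Sp K_1(u,v')K_2(v',v)\,dv',\\
k_L(u,v)&=\sum_{g\in G}K_3(gu,v).
\end{align*}
The kernel $K_3$ is rotation invariant, is a density in $v$, and has degree at most $2L$ in $u$. This gives 1). Property 2) is inherited from $K_2$. Property 4) follows from~\eqref{eq:local}, since $|gu-v|\ge|u-v|$ for $u,v\in\Lambda$.

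By~\eqref{eq:local} and~\eqref{eq:limit}, $L^{-d}K_3(u,u)$ tends to the average of $\varphi^2/\|\varphi\|_2^2$ under the density proportional to $e^{-|x|/r}$. As $r\to0$, this average tends to
\[
\frac{\varphi(0)^2}{\|\varphi\|_2^2}=\frac{(\int\zeta(|\xi|)\,d\xi)^2}{(2\pi)^d\int\zeta(|\xi|)^2d\xi}\ge\frac{(1-\eps/2)\,\omega_d}{(2\pi)^d}.
\]
A small fixed $r$ gives 3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:threshold}]
For the lower bound it suffices to treat two letters. Then $J$ is the arcsine law and $\alpha=1$. Let $P$ be the Chebyshev polynomial of degree $\ell+1$ in $2\theta_1-1$. It satisfies $|P|\le1$ and $\int P^2dJ=\frac12$, and it is orthogonal to $\mc P_\ell$. The two mixtures $(1\pm P)\,dJ$ therefore produce the same memory.

Their laws on $n$ symbols are $(1\pm P^*)p_J^n$, where $P^*$ is the posterior mean of $P$. The mutual information between a fair sign and $X^n$ is at least $\frac12\E_{p_J^n}(P^*)^2$. Now apply~\eqref{eq:eigen} with the length $n$ in place of $\ell$. The resulting product stays bounded away from zero if $n\to\infty$ and $\ell=O(\sqrt n)$.

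For the upper bound we may assume that $\ell$ is large, since $\bar R\le n\log(d+1)$. Take $k_\ell$ from Lemma~\ref{lem:kernel} with $\eps=\frac12$. Let $\tilde v$ be the source with letter probabilities proportional to $t_a=v_a^2+\ell^{-2}$. The code $q=\iint k_\ell(u,v)\,\mu_{\tilde v}^n\,dv\,dW(u)$ depends only on $p_W^\ell$. By convexity,
\[
D(p_W^n\|q)\le n\sup_u\int k_\ell(u,v)\,D(\mu_u^1\|\mu_{\tilde v}^1)\,dv .
\]
The inequality $\log x\le x-1$ gives
\begin{align*}
D(\mu_u^1\|\mu_{\tilde v}^1)&\le\sum_a\frac{(u_a^2-t_a)^2}{t_a}\\
&\le C\big(|u-v|^2+\ell^2|u-v|^4+\ell^{-2}\big).
\end{align*}
By property 4), the integral is at most $C\ell^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Fix $\eps\in(0,1)$, and suppose first that $T$ is finite. We have $L\to\infty$, since $\lambda_j\to1$ for fixed $j$. Put $L'=\lfloor(1-\eps)L\rfloor$ and $L''=\lceil(1+\eps)(L+1)\rceil$. The factors in~\eqref{eq:lambda} decrease, so $-j^{-1}\log\lambda_j$ is nondecreasing in $j$. The definition of $L$ then gives
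\begin{equation}
T\lambda_{L'}\ge T^\eps,\qquad T\lambda_{L''}\le T^{-\eps}.
\label{eq:sharp}
\end{equation}
By assumption, $T^\eps$ exceeds every fixed power of $\ell$ eventually.

\emph{Lower bound.}
Use the random $W$ of~\eqref{eq:bayes}, with the density of $J$ and with degree $L''$ in place of $\ell$. Put $c_i=\int\psi_i\,dW$. Since $u\mapsto\mu_u^\ell(y)$ belongs to $\mc P_\ell$, we have $p_W^\ell/p_J^\ell=\sum_{\psi_i\in\mc P_\ell}c_i\psi_i^*$. The coefficients of degrees $1,\ldots,L''$ vanish. By~\eqref{eq:eigen} and~\eqref{eq:diag},
\[
D(p_W^\ell\|p_J^\ell)\le\sum_{i\ne0}\lambda_{\deg\psi_i}c_i^2\le C\ell^d\lambda_{L''}.
\]
Hence $I(W;\mb Y)\le C\ell^dT\lambda_{L''}\to0$. It follows that
\begin{align*}
\bar R(n,\ell,T)&\ge I(W;X^n|\mb Y)\\
&\ge I(W;X^n)-I(W;\mb Y)\\
&\ge R^*(n,L'')-\eps-o(1).
\end{align*}
Let $\eps\to0$.

\emph{Upper bound with exact moments.}
Write $k=k_{L'}$, and let $b$ and $\eta$ be as in Section~\ref{sec:code}. Note that $n\eta^2\to\infty$ and $L\eta\to0$. Joint convexity of $D$, the identity~\eqref{eq:tilt}, and Jensen's inequality give
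\begin{align*}
D(p_W^n\|p^n_{bh_W})&\le\sup_uD(\mu_u^n\|p^n_{b\,k(u,\cdot)})\\
&\le r_n+\sup_u\big\{e_n(u)-\E_u\log b(V)\\
&\hspace{7em}-\E_u\log k(u,V)\big\}.
\end{align*}
If $\min_au_a\ge\eta$, then $e_n(u)=o(1)$ and $\log b\ge0$. Otherwise, by~\eqref{eq:post}, the event $\min_aV_a\le2\eta$ eventually has probability at least $\frac12$, and then $\E_u\log b(V)\ge e_n(u)$. Property 2) and~\eqref{eq:post} give $\E_u\log k(u,V)\ge\log k(u,u)-CL/\sqrt n$. By property 3), uniformly in $W$,
\begin{align}
D(p_W^n\|p^n_{bh_W})\le{}&\frac d2\log\frac{8\pi n}{eL^2}+\log\frac1{\omega_d}\nonumber\\
&-(d+1)\log(1-\eps)+o(1).
\label{eq:exact}
\end{align}

The layer $\{\min_av_a\le2\eta\}$ meets a ball of radius $t$ in area at most $C\eta t^{d-1}$. By property 4), every density $k(u,\cdot)$ gives this layer mass at most $CL\eta$. The normalizing constant of~\eqref{eq:prior} is thus $1+o(1)$, uniformly in $\hat W$.

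\emph{Upper bound with estimated moments.}
By~\eqref{eq:eigen}, the statistic $\psi_i^*/\lambda_{\deg\psi_i}$ is unbiased for $\int\psi_i\,dW$. Since $p_W^\ell\le C\ell^{d/2}p_J^\ell$, its variance is at most $C\ell^{d/2}/\lambda_{L'}$ for $\psi_i\in\mc P_{L'}$. There are at most $(2\ell)^d$ such moments. Projection onto the compact convex set of moment vectors does not increase the error.

Moreover, $k(\cdot,v)\in\mc P_{L'}$ has norm at most $C\ell^d$ in $L^2(J)$. By the Cauchy--Schwarz inequality and~\eqref{eq:sharp},
\[
\E\|h_{\hat W}-h_W\|_\infty^2\le C\ell^{4d}T^{-\eps}.
\]
So $h_{\hat W}+1/\ell\ge h_W$ everywhere, except on an event of probability $o(1/\ell)$. Outside that event, the redundancy of the code obeys the bound~\eqref{eq:exact}. On that event, the term $1/\ell$ in~\eqref{eq:prior} and the identity~\eqref{eq:tilt} bound the redundancy by $r_n+\log\ell+C$. This exceeds the right side of~\eqref{eq:exact} by $O(\log\ell)$, so the event contributes $o(1)$. Let $\eps\to0$.

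For $T=\infty$, the lower bound is Theorem~\ref{thm:main} with $W_0=J$. The upper bound is~\eqref{eq:exact}, since $h_W$ is then known to the code.
\end{IEEEproof}

\end{document}
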